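# Double Descent in Score Matching with ReQU Networks: Exact Convergence Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Jiao, Lin and Huang (2023) estimate a score function by minimizing the empirical Hyvärinen loss over rectified power unit networks with a bounded derivative. Their error bound is never better than $n^{-1/2}$. We determine the actual error of this estimator for one-hidden-layer rectified quadratic unit (ReQU) networks and data on the circle. For every smooth, positive, non-uniform density and every width $K=n^{\kappa+o(1)}$ with $0\le\kappa<1$, the squared error is $n^{-r(\kappa)+o(1)}$ for an explicit piecewise linear function $r$. As the width grows, the error falls to $n^{-18/35}$, rises to $n^{-2/5}$, falls to $n^{-4/7}$, and rises again. This double descent occurs far below the interpolation threshold and holds for every empirical risk minimizer. We also show that suitably wide networks attain the minimax rate, up to logarithmic factors, for scores of smoothness $1<m\le2$, whereas no width in this range attains it for $m>2$.

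## 1. Introduction

The score matching loss is linear in the derivative of the fitted function. A network can therefore lower the empirical loss by letting its derivative follow the sampling noise, while the function itself hardly moves. Shen et al. (2023) limit this behavior by bounding the derivative. We ask what the resulting estimator does with its neurons, and how its error really depends on their number.

### 1.1 Score matching

Let $X_1,\dots,X_n$ be independent with a positive density $p_0$ on the circle $\mathbb T=\mathbb R/\mathbb Z$, which we identify with $[0,1]$. The score is $s_0=(\log p_0)'$. Write $\|v\|^2=\int v^2p_0$. For Lipschitz $s$ on $\mathbb T$, integration by parts gives the identity of Hyvärinen (2005),
$$\mathbb E\{s'(X)+\tfrac12s(X)^2\}=\tfrac12\|s-s_0\|^2-\tfrac12\|s_0\|^2 .$$
The empirical loss is
$$J_n(s)=\frac1n\sum_{i=1}^n\{s'(X_i)+\tfrac12s(X_i)^2\}.$$

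### 1.2 ReQU networks with a bounded derivative

Let $\sigma_2(x)=\max\{x,0\}^2$, and fix $\mathcal B,b>0$. Consider the class
$$\mathcal F_K=\Big\{s=c+\sum_{k=1}^Kc_k\sigma_2(w_kx+d_k)\text{ on }[0,1]:\ s(0)=s(1),\ \|s\|_\infty\le\mathcal B,\ \|s'\|_\infty\le b\Big\}.$$
This is the network class of Shen et al. with one hidden layer and $\mathcal B'=b$, made periodic. Following them, we use the name *deep score matching estimator* (DSME) for any $\hat s\in\mathcal F_K$ with
$$J_n(\hat s)\le\inf_{\mathcal F_K}J_n+1/n .$$
The tolerance only ensures existence. Our results hold for all such $\hat s$ simultaneously. We write $\hat e=\hat s-s_0$.

For a univariate $C^m$ score, Shen et al. give the rate $n^{-2m/(4m+1)}$, using a particular deep architecture. Their error decomposition gives the same rate for $\mathcal F_K$ when $m\le3$, by balancing a stochastic error $\sqrt{K/n}$ against an approximation error $K^{-2m}$.

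### 1.3 Our contributions

Table 1 compares that bound with the true error.

**Table 1.** Squared error of DSME for a non-constant $C^3$ score and width $K=n^\kappa$, up to factors $n^{o(1)}$.

| Range of $\kappa$ | Earlier upper bound | True order (this work) | Effect of adding neurons |
|---|---|---|---|
| $[0,3/35]$ | $K^{-6}+\sqrt{K/n}$ | $K^{-6}$ | error decreases |
| $[3/35,1/5]$ | $\sqrt{K/n}$ | $Kn^{-3/5}$ | error increases |
| $[1/5,3/7]$ | $\sqrt{K/n}$ | $K^{-3/4}n^{-1/4}$ | error decreases |
| $[3/7,1)$ | $\sqrt{K/n}$ | $K/n$ | error increases |

Our main contributions are the following.

1. We prove matching upper and lower bounds in all four regimes. The second minimum, $n^{-4/7}$, is polynomially smaller than the first, $n^{-18/35}$.
2. We show that DSME attains the minimax rate $n^{-2m/(2m+3)}$, up to logarithms, for $1<m\le2$. No penalty or higher-order constraint is needed. The rate saturates at $m=2$.
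3. We determine, to second order, how much noise a network close to a given function can fit. This precision is needed because the network gains about $\sqrt{K/n}$ from the noise, which is far more than its error.

Section 2 reduces the problem to a Gaussian one. Section 3 studies the noise-fitting power of ReQU networks, and Section 4 gives the error bounds. Section 5 discusses related works and Section 6 concludes. Proofs and supporting results are in the Appendix.

## 2. Basic properties of ReQU networks

**Assumption 1.** The score belongs to the Hölder class $C^m(\mathbb T)$ for some $1<m\le3$, with $\|s_0\|_\infty<\mathcal B$ and $\|s_0'\|_\infty<b$. The width is $K=n^{\kappa+o(1)}$ with $0\le\kappa<1$.

This assumption is in force throughout, and $n$ is large. An event is *typical* if its probability is $1-O(n^{-D})$ for every $D$. We write $\xi\prec\zeta$, or $\zeta\succ\xi$, if $\xi\le(\log n)^C\zeta$ on a typical event for some constant $C$. We write $\xi=O_\prec(\zeta)$ if $|\xi|\prec\zeta$. These bounds are uniform in their parameters, so polynomially many of them hold simultaneously. The symbol $\lesssim$ hides constants only.

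**Definition 2.** A *profile* on a circle is a right-continuous function with values in $[-1,1]$ that interpolates linearly between finitely many nodes. Two nodes may coincide, which produces a jump. The least number of nodes of $g$ is $N(g)$.

A *spline* is a Lipschitz function $s$ on $\mathbb T$ such that $s'/b$ is a profile, and we put $N(s)=N(s'/b)$. A *competitor* is a spline with $N(s)\le K-2$ and $\|s\|_\infty<\mathcal B$.

We use two operations on profiles.

- *Pasting* one profile into another on an arc needs at most four nodes besides the inherited ones.
- *Recentering* replaces a profile $g$ on $\mathbb T$ with mean $\bar g$ by $(g-\bar g)/(1+|\bar g|)$. The result has the same nodes and mean zero, so $b$ times it is the derivative of a spline.

Let $F$ and $F_n$ be the population and empirical distribution functions, and let $W=F_n-F$. By the coupling of Komlós, Major and Tusnády (Appendix B), there is a standard Brownian motion $Z$ with
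$$\big\|W+n^{-1/2}\{Z\circ F-Z(1)F\}\big\|_\infty\prec1/n. \tag{1}$$
The *gain* of a spline is
$$A(s)=b^{-1}\int s'\,d(Z\circ F).$$

**Lemma 3 (Gaussian reduction).**

(i) Every $s\in\mathcal F_K$ is a spline with $N(s)\le K+2$. Every competitor $\tilde s$ satisfies $J_n(\hat s)\le J_n(\tilde s)+1/n$.

(ii) Simultaneously for all piecewise linear $w$ with $k\le n$ pieces and $\|w\|_\infty\lesssim1$,
$$\Big|\int w\,d(Z\circ F)\Big|\prec\sqrt k\,\|w\|+k/n. \tag{2}$$

(iii) Simultaneously for all competitors $\tilde s$,
$$\tfrac14\|\hat e\|^2\le\tfrac34\|\tilde s-s_0\|^2+\frac b{\sqrt n}\{A(\hat s)-A(\tilde s)\}+O_\prec\big(K/n+n^{-2/3}\big). \tag{3}$$

## 3. Noise-fitting power of ReQU networks

### 3.1 A variational problem for Brownian motion

Let $Y$ be a standard Brownian motion on $[0,L]$. Only its increments matter, so we may identify the endpoints. For profiles on this circle define
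$$\mathcal L_\mu(g)=\int g\,(dY+\mu\,dt)-N(g),\qquad G(\mu)=\max_g\mathcal L_\mu(g),\qquad\phi_L(\mu)=\mathbb E\,G(\mu)/L .$$
Each node costs one unit, and the drift $\mu$ controls the mean of the best profile.

**Lemma 4.** Fix $\bar\mu\ge2$. The following hold uniformly for $14\le L\le n$ and $|\mu|\le\bar\mu$.

(i) The function $\phi_L$ is smooth and even. For $\mu>0$ it satisfies $\phi_L'(\mu)\ge1-C/\mu$, with $C$ an absolute constant.

(ii) We have $1\lesssim\phi_L''(\mu)\prec1$.

(iii) The maximizer $g_\mu$ is almost surely unique. Its node values are $\pm1$, it has $O_\prec(1)$ nodes in each unit interval, and its linear pieces have length $O_\prec(1)$. Moreover,
$$\sup_{t\le L}\Big|\int_0^tg_\mu-t\,\phi_L'(\mu)\Big|\prec\sqrt L .$$

(iv) On a typical event the following holds for every profile $g$. If $g$ is linear on disjoint arcs of lengths $\ell_j\ge(\log n)^3$, then $G(\mu)-\mathcal L_\mu(g)\ge(\log n)^{-3}\sum_j\ell_j$.

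The next lemma says that near-optimal profiles cannot always have a prescribed integral.

**Lemma 5.** Let $n^c\le L\le n$ for a fixed $c>0$, let $|\mu|\le\bar\mu-1$, and let $y\in\mathbb R$. With probability at least $(\log n)^{-C}$, every profile with $|\int g-y|\le\sqrt L$ satisfies $\mathcal L_\mu(g)\le G(\mu)-7$.

### 3.2 The largest gain near a given function

Let $\kappa>1/5$, and put
$$\alpha=\min\{m,2\}-1,\qquad M=\lceil(n/K)^{1/4}\rceil,\qquad h=1/M,\qquad\eta=(Kh)^{-1/2}+h^\alpha .$$
Both $h$ and $\eta$ are polynomially small. Also $h\le\eta$ and $M\le K\eta^2$. Using Lemma 4(i), fix $\bar\mu$ so that $\phi_L'(\bar\mu-1)\ge(1+\|s_0'\|_\infty/b)/2$ for all $L$.

Take a target $f\in\{s_0,0\}$, an offset $u_0\in\{0,1/n,\dots,(n-1)/n\}$, and an integer $T$ with
$$(\log n)^{-C_0}\le T/K\le(\log n)^{C_0}.$$
The constant $C_0$ is fixed in the proof. The number $T^{-1/2}$ will be the Lagrange multiplier for the number of nodes.

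In the coordinate $t=T(F(x)-u_0)\in\mathbb R/T\mathbb Z$, the noise $dY=\sqrt T\,dZ$ is standard. Divide this circle into $M$ blocks $I_i$ of length $L=Th$, whose endpoints correspond to points $x_i\in\mathbb T$. Let $G_i$ be the function $G$ of block $I_i$, and let $a_i$ be the $t$-average of $f'/b$ over $I_i$. Define
$$\mu_i=(\phi_L')^{-1}(a_i),\qquad D_T(f)=\sum_{i=1}^M\{G_i(\mu_i)-\mu_iLa_i\},\qquad|e|_M^2=\frac1M\sum_{i=1}^Me(x_i)^2 .$$

For a spline $s$, cut $g=s'/b$ at its nodes and at the block endpoints. Let $g^\sharp$ have the same end values as $g$ on each piece, but be linear in $t$. The *deficit* of $s$ is
$$\operatorname{def}(s)=\sum_{i=1}^M\{G_i(\mu_i)-\mathcal L_{\mu_i}(g^\sharp|_{I_i})\}\ge0 .$$

**Theorem 6 (Gain of a network).**

(i) Simultaneously for all $f,u_0,T$ and all splines $s$, with $e=s-f$,
$$\sqrt TA(s)-N(s)+\tfrac12\operatorname{def}(s)\le D_T(f)+O_\prec\Big(K\eta^2+\frac{K\eta}h\big(|e|_M+\|e\|\big)\Big).$$

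(ii) On a typical event, for all $f,u_0$ and all integers $K'\in[K/2,K-2]$, there are $T$ and a spline $\tilde s$ such that
$$N(\tilde s)\le K',\qquad\|\tilde s-f\|_\infty\prec h\eta,\qquad\sqrt TA(\tilde s)-K'\ge D_T(f)-O_\prec(K\eta^2).$$

Thus a network very close to $s_0$ already collects almost all of the gain available near $s_0$. This is why a large gain need not produce a large error.

## 4. Error bounds for DSME

### 4.1 Narrow and wide networks

**Lemma 7 (Narrow networks).** Let $s_0\in C^3$ be non-constant. Then $\|\hat e\|^2\gtrsim K^{-6}$ for every $K$. If $0<\kappa\le1/5$, then
$$\|\hat e\|^2\prec K^{-6}+Kn^{-3/5}.$$
If $3/35<\kappa\le1/5$, then $\|\hat e\|^2\ge Kn^{-3/5-o(1)}$ on a typical event.

**Lemma 8 (Wide networks).** Let $1/5<\kappa<1$.

(i) We have $\|\hat e\|^2\prec K^{-3/4}n^{-1/4}+(K/n)^{\min\{m,2\}/2}$.

(ii) If $m\ge2$ and $\kappa<3/7$, then $\|\hat e\|^2\succ K^{-3/4}n^{-1/4}$.

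(iii) If $s_0$ is non-constant and $\kappa>1/3$, then $\|\hat e\|^2\succ K/n$.

**Remark 9.** The bound in (i) has the order $1/(nh^3)+h^{2\min\{m,2\}}$, which is the error of a second-order kernel estimator with bandwidth $h\asymp(K/n)^{1/4}$. Informally, the derivative of a wide network oscillates between $\pm b$ in order to follow the noise. This is less profitable where the average slope is large, so overfitting acts as a roughness penalty. A wider network therefore smooths more.

### 4.2 Exact rates

**Theorem 10 (Double descent).** Suppose Assumption 1 holds with a non-constant $s_0\in C^3$. On a typical event, every DSME satisfies $\|\hat s-s_0\|^2=n^{-r(\kappa)+o(1)}$, where
$$r(\kappa)=\begin{cases}6\kappa,&0\le\kappa\le3/35,\\ 3/5-\kappa,&3/35\le\kappa\le1/5,\\ (1+3\kappa)/4,&1/5\le\kappa\le3/7,\\ 1-\kappa,&3/7\le\kappa<1.\end{cases}$$
The expected squared error has the same exponent. The maximum of $r$ is $4/7$, attained only at $\kappa=3/7$.

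**Theorem 11 (Minimax optimality and saturation).** Suppose Assumption 1 holds with $1<m\le2$, and let $K=\lceil n^{(2m-1)/(2m+3)}\rceil$. Then
$$\mathbb E\|\hat s-s_0\|^2\le(\log n)^Cn^{-2m/(2m+3)}.$$
The bound is uniform over scores with bounded $C^m$ norm and fixed margins in Assumption 1, and it is minimax optimal up to the logarithm. For smoothness $m>2$ and any $\varepsilon>0$, no sequence of widths $K\le n^{1-\varepsilon}$ attains the rate $n^{-2m/(2m+3)+o(1)}$.

**Remark 12.** Very wide networks collapse. If $K\ge4n+2$, a tiny bump with four nodes at each observation makes $s'(X_i)=-b$ while keeping $s$ arbitrarily small. Hence $\inf J_n=-b$ and $n^{-1}\sum_i\hat s(X_i)^2\le2/n$. Since $\hat s$ is Lipschitz, it tends to zero whatever the true score is.

## 5. Related works

### 5.1 Related works on score estimation

The closest work is Shen et al. (2023), whose estimator we study. Faster rates are known for other hypothesis classes. Yakovlev, Markovich and Puchkin (2025) use Gagliardo–Nirenberg inequalities for smooth functions to control the derivative term. Bonis, Pham Ngoc and Tran (2026) obtain optimal rates through constraints on derivatives. Sriperumbudur et al. (2017) use kernel penalties, and Fan et al. (2026) use linear sieves.

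In these approaches the class or the penalty ties the error of the derivative to the error of the function. A bound on the first derivative alone does not do so. We know of no earlier determination of the error in that situation.

### 5.2 Related works on double descent

In Belkin et al. (2019) and Hastie et al. (2022), the risk peaks at the interpolation threshold, and the second descent relies on choosing a minimum-norm interpolant. Here the peak is at about $n^{1/5}$ parameters and no selection rule is involved. That minimum contrast estimators can be suboptimal over large classes goes back to Birgé and Massart (1993).

### 5.3 Related techniques

With step functions in place of profiles, the problem in Section 3.1 is essentially the truncated variation of Brownian motion (Łochowski and Miłoś, 2013). Its renewal structure goes back to Neveu and Pitman (1989). We borrow the idea of regeneration, but need a different construction because profiles may contain ramps. The rounding step in the proof of Lemma 8(iii) is the Shapley–Folkman argument (Starr, 1969).

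## 6. Conclusions

For one-hidden-layer ReQU networks on the circle, the error of DSME has two minima as a function of the width, and the better one is produced by overfitting. The same mechanism makes the estimator minimax optimal up to smoothness two and suboptimal beyond it.

The results concern global minimizers and fixed bounds $\mathcal B$ and $b$. They do not cover widths between $n^{1-o(1)}$ and $4n+2$, higher powers of the activation, deeper networks, or higher dimensions. The last two would need new ideas, because the proofs rely on cheap pasting along a circle.

## Appendix A. Proofs

### Proof of Lemma 3

(i) For $s\in\mathcal F_K$, the derivative is continuous and piecewise linear on $[0,1]$ with at most $K$ knots. It may jump at $0\equiv1$, so $N(s)\le K+2$.

Conversely, a spline with continuous derivative is a quadratic polynomial plus one multiple of $\sigma_2(x-t)$ per node. The polynomial is a combination of $1$, $\sigma_2(x+1)$ and $\sigma_2(x+2)$. So competitors with continuous derivative lie in $\mathcal F_K$.

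For a general competitor, replace each jump of the derivative by a short ramp to its left, recenter, and integrate. As the ramps shrink, the functions converge uniformly and their derivatives converge pointwise. Hence $J_n$ converges.

(ii) If $w$ is linear on an arc $I$, integration by parts gives
$$\Big|\int_Iw\,d(Z\circ F)\Big|\le3\sup_I|w|\ \operatorname{osc}_I(Z\circ F).$$
The oscillation is $O_\prec(|I|^{1/2}+1/n)$ for all arcs simultaneously, and $|I|^{1/2}\sup_I|w|\lesssim\|w1_I\|$. Sum over the pieces and apply the Cauchy–Schwarz inequality.

(iii) Let $s$ be $\hat s$ or a competitor. Put $e=s-s_0$ and $\psi=(s^2-s_0^2)/2$. The total variation of $s'$ is $O(K)$, and $\int s'p_0=\int s_0'p_0-\int ep_0'$. So (1) gives
$$J_n(s)=c_n+\tfrac12\|e\|^2-\frac b{\sqrt n}A(s)+\int\psi\,dW+O_\prec\big(K/n+n^{-1/2}\|e\|\big),$$
where $c_n$ does not depend on $s$.

The function $\psi\circ F^{-1}$ is Lipschitz and has $L^2$ norm $O(\|e\|)$. Its Haar coefficients at level $j$ therefore have $\ell^1$ norm $O(\min\{2^{j/2}\|e\|,2^{-j/2}\})$. The Haar coefficients of $dZ$ at level $j$ are $O_\prec(\sqrt{j+1})$, simultaneously in $j$. Summing and using (1), we get
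$$\Big|\int\psi\,dW\Big|\prec n^{-1/2}\|e\|^{1/2}+1/n.$$
By Young's inequality, the last two terms in the expansion of $J_n(s)$ are at most $\|e\|^2/4+O_\prec(K/n+n^{-2/3})$ in absolute value. Now apply (i). ∎

### Proof of Lemma 4

*Step 1: existence and uniqueness.* Consider an interval of length at most one, on which $Y$ has Hölder-$\frac13$ constant $H$. If a profile has $k$ nodes there, integration by parts on each piece gives
$$\Big|\int g\,dY\Big|\le3H(k+1)^{2/3}.$$
The variable $H$ has Gaussian tails. Hence $\phi_L(0)\le C$, and for each path only profiles with a bounded number of nodes matter.

The objective is continuous in the node positions and values, so a maximizer exists. It is affine in the values, so some maximizer has all node values equal to $\pm1$. Call such a maximizer *extremal*. Each of its pieces is a constant $\pm1$ or a full ramp between $-1$ and $1$. Comparing a maximizer with the profile obtained by pasting in zero shows that it has $O_\prec(1)$ nodes per unit interval.

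For an arc $I$, condition on the part of the noise orthogonal to $1_I$. Then $G$ is a convex function of the Gaussian variable $|I|^{-1}\int_IdY$, and $\int_Ig$ is a subgradient for every maximizer $g$. Convex functions are differentiable almost everywhere. Using arcs with rational endpoints, we conclude that the maximizer is almost surely unique.

The function $\phi_L$ is convex and even. It is smooth because it is a Gaussian convolution. Constant profiles give $\phi_L(\mu)\ge|\mu|$, so $\phi_L'(\mu)\ge(\mu-C)/\mu$ for $\mu>0$. This proves (i). By rotation invariance, $\mathbb E\int_0^tg_\mu=t\phi_L'(\mu)$.

*Step 2: good cells.* Divide the circle into cells of length 7 and one shorter remainder. Put $z_0=10^4$. On a cell, identified with $[0,7]$, let $P$ be the continuous function with $P(0)=0$ whose slopes on the seven unit zones are
$$2(z_0+\bar\mu)\cdot(-1,\,1,\,-1,\,0,\,-1,\,1,\,-1).$$
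Write $Y(t)-Y(0)=P(t)+\xi t+\zeta(t)$ with $\zeta(0)=\zeta(7)=0$. Then $\xi$ is Gaussian and independent of $\zeta$. Call the cell *good* if $\|\zeta\|_\infty\le1/20$ and $|\xi|\le z_0+\bar\mu$. Cells are good independently, with a fixed positive probability.

Consider a zone of a good cell on which $P'+\xi+\mu$ has sign $\varsigma$ and modulus at least $z_0$. Every zone except possibly the middle one qualifies, with $\varsigma$ the sign of $P'$. Suppose a profile $g$ has $k$ nodes inside this zone. Since $|\int(\varsigma-g)\,d\zeta|\le(2k+6)/20$, pasting in the constant $\varsigma$ increases $\mathcal L_\mu$ by at least
$$z_0\int_{\rm zone}|\varsigma-g|+0.9k-4.3. \tag{A.1}$$

If $g$ is linear on the cell, its means on the first three zones are in arithmetic progression. One of these zones then has $\int|\varsigma-g|\ge1$, so (A.1) exceeds 1. Such improvements add over distinct cells. Typically, every run of $r=\lceil\log^2n\rceil$ consecutive cells contains a good one. This proves (iv), and also the bound on the piece lengths in (iii).

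*Step 3: regeneration.* Let $g$ be an extremal maximizer. By (A.1), each qualifying zone has $k\le4$ and $\int|\varsigma-g|\le4.3/z_0$.

Some piece of $g$ therefore meets $[1,1.4]$ in length at least $0.08$. This piece cannot be the constant $-1$. Suppose it is a ramp of slope $\beta$. Then $0.0032|\beta|\le4.3/z_0$, so $|\beta|<0.14$. The ramp also takes a value at least $1/2$ in $[1,1.4]$. As it continues down to $-1$, it stays positive for a distance 2 on one side of that point. It is then positive on all of $[0,1]$ or all of $[2,3]$, where $\varsigma=-1$. This is a contradiction, so the piece is the constant 1.

The same argument gives a piece equal to 1 that meets $[1.6,2]$. If there were $k\ge1$ nodes between these two pieces, setting $g=1$ between them would add no node and would increase $\mathcal L_\mu$ by at least $k-2k/20>0$. Thus $g=1$ near $1.5$, and likewise near $5.5$.

Call these two points of a good cell *pins*. For all $|\mu|\le\bar\mu$, the maximization splits into separate problems on the arcs between consecutive pins, each over profiles equal to 1 near both ends.

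*Step 4: concentration.* Multiply the integral of $g_\mu$ over a cell by the indicator that there is a good cell among the previous $r$ cells and among the next $r$ cells. By Step 3 and uniqueness, this bounded variable depends only on the noise in these $2r+1$ cells. The variables split into $O(r)$ independent families, and typically all the indicators equal one. Hoeffding's inequality gives the last claim of (iii), which is trivial when $L\le(\log n)^3$.

By the Cameron–Martin formula, $L\phi_L''(\mu)=\operatorname{Cov}(Y(L),\int g_\mu)\prec L$. This is the upper bound in (ii).

*Step 5: strong convexity.* In a good cell, the value of the problem between its two pins is $\Psi(\xi+\mu)$, where $\Psi$ is a convex function determined by $\zeta$.

When $\xi+\mu=\pm z_0$, the middle zone also qualifies for (A.1). The integral of an extremal maximizer over $[1.5,5.5]$ is then within $22/z_0$ of $-1\pm1$. These integrals are subgradients of $\Psi$ at $\pm z_0$. So the measure $\Psi''$ gives mass at least 1 to $[-z_0,z_0]$.

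Let $q$ be the density of $\xi$. For $|\mu|\le\bar\mu$, in the sense of distributions,
$$\frac{d^2}{d\mu^2}\int_{|x|\le z_0+\bar\mu}\Psi(x+\mu)q(x)\,dx\ \ge\ \min_{|x|\le z_0+\bar\mu}q(x)>0 .$$
Now $G(\mu)$ is the sum of the terms $\Psi(\xi+\mu)$ over the good cells, plus a convex function of $\mu$. There are $\lfloor L/7\rfloor$ cells, so taking expectations gives $\phi_L''\gtrsim1$. ∎

### Proof of Lemma 5

Let $D$ be a large constant, and put $\delta=D/\sqrt L$ and $S=G(\mu+\delta)+G(\mu-\delta)-2G(\mu)$. Lemma 4 gives $\mathbb ES\ge cD^2$ and
$$0\le S\le\delta\int(g_{\mu+\delta}-g_{\mu-\delta})\prec1 .$$
Also $S\le2\delta L$ always. Hence $\mathbb P(S\ge cD^2/2)\ge(\log n)^{-C}$.

Let $E_\mu$ be the event in the lemma. If both $E_{\mu+\delta}$ and $E_{\mu-\delta}$ fail, there are profiles $g_\pm$ with integrals within $\sqrt L$ of $y$ such that
$$G(\mu\pm\delta)\le G(\mu)\pm\delta\int g_\pm+7 .$$
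Then $S\le14+2D$, which is less than $cD^2/2$ for large $D$. So one of the events $E_{\mu\pm\delta}$ has probability at least $(\log n)^{-C}/2$. By the Cameron–Martin formula and the Cauchy–Schwarz inequality, $\mathbb P(E_{\mu\pm\delta})^2\le e^{D^2}\mathbb P(E_\mu)$. ∎

### Proof of Theorem 6

We begin with two observations.

First, $F$ is a $C^2$ diffeomorphism. Consider a piece of $t$-length $\ell$ with end values in $[-1,1]$. The interpolants linear in $x$ and in $t$ differ by a function that vanishes at both ends and has total variation $O(\ell/T)$. Exchanging them changes $\int g\,(dY+\mu_idt)$, over any part of the piece, by
$$O_\prec\big(\ell(1+\ell)/T\big). \tag{A.2}$$

Second, let $s$ be a spline, $g=s'/b$ and $e=s-f$. On any arc $J$,
$$\int_J(g-f'/b)\,dt=\frac Tb\Big\{[p_0e]_{\partial J}-\int_Jep_0'\,dx\Big\}. \tag{A.3}$$
Lemma 4(ii) gives $|\mu_{i+1}-\mu_i|\lesssim|a_{i+1}-a_i|\lesssim h^\alpha$. Summation by parts around the circle yields
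$$\Big|\sum_i\mu_i\Big(\int_{I_i}g\,dt-La_i\Big)\Big|\lesssim T\big(h^{\alpha-1}|e|_M+\|e\|\big)\prec\frac{K\eta}h\big(|e|_M+\|e\|\big). \tag{A.4}$$

**Part (i).** Sum (A.2) over the pieces of $g$. Pieces shorter than $(\log n)^3$ contribute $O_\prec(1)$ in total. A longer piece contributes $O_\prec(h\ell)$, because $\ell\le Th$. By Lemma 4(iv), and since $h$ is polynomially small, the longer pieces contribute at most $\operatorname{def}(s)/2$ in total.

Also $\sum_iN(g^\sharp|_{I_i})\le N(s)+2M$. Therefore
$$\sqrt TA(s)+\sum_i\mu_i\int_{I_i}g\,dt-N(s)\le\sum_iG_i(\mu_i)-\tfrac12\operatorname{def}(s)+O_\prec(M).$$
Combine this with (A.4) and $M\le K\eta^2$.

**Part (ii).** *Step 1: a spline for each $T$.* We construct $s_T$ with
$$\|s_T-f\|_\infty\prec h\eta,\qquad\sqrt TA(s_T)-N(s_T)\ge D_T(f)-O_\prec(K\eta^2). \tag{A.5}$$

Let $\eta'=\eta(\log n)^{C_1}$ with $C_1$ large. Identify block $I_i$ with $[0,L]$. Let $g^0$ and $g^\pm$ be its maximizers for the drifts $\mu_i$ and $\mu_i^\pm=(\phi_L')^{-1}(a_i\pm\eta')$. By Lemma 4, $|\mu_i^\pm-\mu_i|\lesssim\eta'$, and $|\int_J(g^\pm-g^0)|\lesssim\eta'L$ for every subinterval $J$.

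Pasting $g^0$ into $g^\pm$ on $J$ cannot increase $\mathcal L_{\mu_i^\pm}$. So the contribution of $J$ to $\mathcal L_{\mu_i}$ is smaller for $g^\pm$ than for $g^0$ by at most $4+C\eta'^2L$. Let $g^{[y]}$ equal $g^+$ on $[0,y)$ and $g^-$ on $[y,L)$. Since $\eta^2L\succ1$, for all $y$ we have
$$\mathcal L_{\mu_i}(g^{[y]})\ge G_i(\mu_i)-O_\prec(\eta^2L). \tag{A.6}$$

Now make $g^\pm$ linear in $x$ between their nodes and the block endpoints, and use these versions in $g^{[y]}$. The pieces have length $O_\prec(1)$, so the values change by $O_\prec(1/T)$. By (A.2), the bound (A.6) is preserved.

The derivative $dx/dt$ varies by a factor $1+O(h)$ on the block. By Lemma 4(iii), the $x$-average of $g^\pm-f'/b$ over the block is $\pm\eta'+O_\prec(\eta)$, with a logarithmic factor that does not depend on $C_1$. For large $C_1$ these two averages have opposite signs. By continuity, some $y$ makes the $x$-average of $g^{[y]}-f'/b$ zero.

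Choose such a $y$ in each block, multiply by $b$, and integrate. This gives a spline $s_T$ with $s_T(x_i)=f(x_i)$ for all $i$. Lemma 4(iii), applied to partial integrals, gives $\|s_T-f\|_\infty\prec h\eta$. Summing (A.6) and using (A.4) proves (A.5).

Lemma 4(iii) also shows that $N(s_T)/T$ lies between two fixed powers of $\log n$, which do not depend on $C_0$. For $C_0$ large, there are therefore $T$ and $T+1$ in the permitted range with
$$N(s_T)\le K'-4<N(s_{T+1}).$$

*Step 2: matching the number of nodes.* Put $V_T(s)=\sqrt TA(s)-N(s)$. By (2), both $s_T$ and $s_{T+1}$ have gain $O_\prec(\sqrt K)$, so $V_T$ and $V_{T+1}$ differ on them by $O_\prec(1)$. Part (i) and (A.5), both at $T+1$, give $V_{T+1}(s_{T+1})\ge V_{T+1}(s_T)-O_\prec(K\eta^2)$. Hence
$$V_T(s_T)+V_T(s_{T+1})\ge2D_T(f)-O_\prec(K\eta^2). \tag{A.7}$$

Form one profile from $s_{T+1}'/b$ on $[0,y)\subset\mathbb T$ and $s_T'/b$ on $[y,1)$. Form a second with the roles reversed. As $y$ increases, the number $\nu$ of nodes inherited by the first profile moves from $N(s_T)$ to $N(s_{T+1})$ in steps of at most two. Choose $y$ with $K'-6\le\nu\le K'-4$.

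Both profiles have mean $O_\prec(h\eta)$. Recentering and integrating gives splines $\tilde s$ and $\bar s$ within $O_\prec(h\eta)$ of $f$. They satisfy
$$N(\tilde s)\le K',\qquad N(\bar s)\le N(s_T)+N(s_{T+1})-\nu+4,$$
$$\sqrt T\{A(\tilde s)+A(\bar s)\}=\sqrt T\{A(s_T)+A(s_{T+1})\}+O_\prec(Kh\eta).$$
Part (i) gives $V_T(\bar s)\le D_T(f)+O_\prec(K\eta^2)$. Subtracting this from (A.7), and using $h\le\eta$, gives $\sqrt TA(\tilde s)-K'\ge D_T(f)-O_\prec(K\eta^2)$. ∎

### Proof of Lemma 7

Since $s_0$ is periodic and non-constant, $|s_0'''|\ge c>0$ on some interval. Divide it into $2K+4$ equal parts, of length $\ell\asymp1/K$. On at least half of them $\hat s$ is a quadratic polynomial. There the third differences of $\hat e$ with step $\ell/4$ have modulus at least $c(\ell/4)^3$. Each such part contributes at least a constant times $\ell^7$ to $\|\hat e\|^2$. Thus $\|\hat e\|^2\gtrsim K^{-6}$.

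Now let $0<\kappa\le1/5$ and $v=Kn^{-3/5}$. Take a spline $s_K$ with at most $K/2$ nodes such that $\|s_K-s_0\|_\infty\lesssim K^{-3}$ and $\|s_K'-s_0'\|_\infty\to0$. The function $w=\hat s-s_K$ has $O(K)$ quadratic pieces and a bounded derivative. On each piece $I$,
$$\|w'1_I\|^2\lesssim\min\{|I|,\ |I|^{-2}\|w1_I\|^2\}\le\|w1_I\|^{2/3}.$$
Hölder's inequality gives $\|w'\|\lesssim(K\|w\|)^{1/3}$. By (2),
$$n^{-1/2}|A(\hat s)-A(s_K)|\prec v^{5/6}\|w\|^{1/3}+K/n. \tag{A.8}$$
Taking $\tilde s=s_K$ in (3) gives $\|w\|^2\prec K^{-6}+v+v^{5/6}\|w\|^{1/3}$. The upper bound follows.

Suppose also that $\kappa>3/35$. Then $K^{-6}$, $K/n$ and $n^{-2/3}$ are polynomially smaller than $v$. Add to $s_K$ a total of $k=\lfloor\min\{K,n^{1/5}\}/20\rfloor$ disjoint bumps of width $\ell=c_1n^{-1/5}$. The derivative of each bump is a dilate of a fixed mean-zero shape with four nodes. Its height is a constant, small enough that the result $\tilde s$ is a competitor.

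Choose the sign of each bump to make its gain positive. These gains are independent absolute values of Gaussian variables with variance of order $\ell$. So typically $A(\tilde s)-A(s_K)\gtrsim k\sqrt\ell$, while $\|\tilde s-s_K\|^2\lesssim k\ell^3$. For small $c_1$, inequality (3) gives
$$n^{-1/2}\{A(\hat s)-A(s_K)\}\gtrsim kn^{-3/5}=vn^{-o(1)} .$$
By (A.8), $\|w\|^2\ge vn^{-o(1)}$. The same bound then holds for $\|\hat e\|^2$. ∎

### Proof of Lemma 8

Let $Q=\lceil(\log n)^{C_2}\rceil$, where $C_2$ is fixed in part (ii). Divide each block into $Q$ equal sub-blocks, and define $|\cdot|_{MQ}$ from their endpoints. Since $\hat e^2$ is Lipschitz, averaging over offsets shows that some $u_0$ satisfies
$$|\hat e|_M^2+|\hat e|_{MQ}^2\le2\|\hat e\|^2+O(1/n). \tag{A.9}$$
We use this offset throughout. It is random, which is allowed because all the events below hold for all $u_0$ and $T$ simultaneously.

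**Part (i).** Apply Theorem 6(ii) with $f=s_0$ and $K'=K-2$. The resulting $\tilde s$ is a competitor. Apply Theorem 6(i) to $\hat s$ with the same $T$. Using (A.9) and $n^{-1/2}\lesssim h\eta$, we get
$$\sqrt T\{A(\hat s)-A(\tilde s)\}+\tfrac12\operatorname{def}(\hat s)\prec K\eta^2+K\eta h^{-1}\|\hat e\| .$$
Up to logarithms, $(nT)^{-1/2}$ equals $h^2/K$. Also $K/n+n^{-2/3}\lesssim h^2\eta^2$. Substituting in (3) gives
$$\|\hat e\|^2+\frac{h^2}K\operatorname{def}(\hat s)\prec h^2\eta^2+h\eta\|\hat e\| .$$
Consequently,
$$\|\hat e\|\prec h\eta,\qquad\operatorname{def}(\hat s)\prec K\eta^2, \tag{A.10}$$
with logarithmic factors that do not depend on $C_2$. Since $h^2\eta^2\asymp h/K+h^{2+2\alpha}$, this proves (i).

**Part (ii).** Here $\alpha=1$ and $Kh^3$ is polynomially small, so $\operatorname{def}(\hat s)\prec M$. Let $\ell=L/Q$ and $g=\hat s'/b$.

Call a sub-block $J\subset I_i$ *stiff* if the event of Lemma 5 holds on $J$ with $\mu=\mu_i$ and $y=b^{-1}\int_Js_0'\,dt$. For fixed $u_0$ and $T$ these events are independent. Since $M$ is polynomially large, Chernoff's bound shows that typically at least $MQ(\log n)^{-C}$ sub-blocks are stiff, for all $u_0$ and $T$.

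Suppose $J$ is stiff and $|\int_Jg^\sharp\,dt-y|\le\sqrt\ell$. Pasting in the maximizer of $J$ raises the objective of the block by at least $7-2-4=1$. Here two nodes account for identifying the endpoints of $J$, and four for pasting. These improvements add, so there are at most $\operatorname{def}(\hat s)$ such sub-blocks.

For $C_2$ large, at least a fraction $(\log n)^{-C}/2$ of all sub-blocks therefore have $|\int_Jg^\sharp\,dt-y|>\sqrt\ell$. We have $|g-g^\sharp|\lesssim h$ and $h^2\ell\to0$. So these sub-blocks satisfy $|\int_J(g-s_0'/b)\,dt|\ge\sqrt\ell/2$. Squaring (A.3) and averaging over sub-blocks gives
$$|\hat e|_{MQ}^2+\|\hat e\|^2\succ\ell/T^2\succ h/K .$$
Now use (A.9), noting that $h/K\asymp K^{-3/4}n^{-1/4}$ is polynomially larger than $1/n$.

**Part (iii).** Put $\Delta=\sqrt{K/n}$. The coupling error in (3) is as large as the bound $\Delta^2$ that we want, so we use a local modification of $\hat s$ instead. Let $R=\lceil n^\varepsilon\rceil$, with $\varepsilon>0$ so small that $K\Delta/R^3$ is polynomially large. This is possible because $\kappa>1/3$.

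*Step 1: a spline near zero has a larger gain.* Apply Theorem 6(ii) with $f=0$ and $K'=K-\lceil20K/R\rceil$, obtaining $T$ and $\tilde s$. Apply Theorem 6(i) to $\hat s$ with $f=s_0$ and this $T$. By (A.9) and the first bound in (A.10),
$$\sqrt T\{A(\tilde s)-A(\hat s)\}\ge D_T(0)-D_T(s_0)-O_\prec(K\eta^2+K/R).$$

For fixed $T$ and $u_0$, let $a_i$ be the averages for the target $s_0$. Since $\phi_L'(0)=0$ and $\phi_L''\prec1$,
$$\mathbb E\{D_T(0)-D_T(s_0)\}=L\sum_i\max_\mu\{\mu a_i-\phi_L(\mu)+\phi_L(0)\}\succ L\sum_ia_i^2\gtrsim T .$$
The last step uses that $s_0$ is non-constant. By Gaussian concentration, each $D_T(f)$ is within $O_\prec(\sqrt T)$ of its mean. Hence $A(\tilde s)-A(\hat s)\succ\sqrt K$. The errors $K/n$ and $n^{-1/2}$ arising from (1) are polynomially smaller than $\Delta$, so
$$\Gamma:=-\int(\tilde s'-\hat s')\,dW\succ\Delta .$$

*Step 2: moving a small part of $\hat s$.* Partition $\mathbb T$ into at most $4K/R$ half-open arcs $J_j$. Each has length at most $R/K$ and contains $O(R)$ nodes of $\hat s$ and $\tilde s$. Let $w_j=(\tilde s'-\hat s')1_{J_j}$. Let $k_j$ be the number of nodes of $\tilde s$ in $J_j$ minus that of $\hat s$. Put
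$$U_j=\Big(1,\ |J_j|,\ k_j,\ \int w_j\,dx,\ \int w_j\,dW\Big)\in\mathbb R^5,\qquad\theta=\Delta/R .$$
The last coordinate is at most $CR\operatorname{osc}_{J_j}W\prec R^{3/2}\Delta/K$ in absolute value.

The set of weights $\epsilon_j\in[0,1]$ with $\sum_j\epsilon_jU_j=\theta\sum_jU_j$ is a nonempty polytope. At a vertex, at most five weights are fractional. Let $w$ be the sum of the $w_j$ with $\epsilon_j=1$ at such a vertex. Then
$$\int|w|\lesssim\theta,\qquad\Big|\int w\Big|\lesssim R/K,\qquad\int w\,dW=-\theta\Gamma+O_\prec(R^{3/2}\Delta/K).$$
The function $(\hat s'+w)/b$ is a profile. Its number of nodes is at most
$$(1-\theta)(K+2)+\theta K'+16\theta K/R+O(R)\le K-2,$$
because $\theta K/R^2\to\infty$.

Recenter this profile. By (1) and (2), this changes its integral against $dW$ by $O_\prec(R\Delta/K)$. Integrating gives a spline $\hat s+v$ with $\|v\|_\infty\le\int|v'|\lesssim\theta$. It is a competitor, since part (i) and the Lipschitz bound give $\|\hat e\|_\infty\to0$.

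By Lemma 3(i) and integration by parts,
$$-\frac1n\le J_n(\hat s+v)-J_n(\hat s)=\int v'\,dW+\int\hat e\,v\,p_0+\int\hat s\,v\,dW+\frac12\int v^2\,dF_n .$$
The function $\hat sv$ has total variation $O(\theta)$, and $\|W\|_\infty\prec n^{-1/2}$. Dividing by $\theta$, we obtain
$$\Gamma\le C\|\hat e\|+O_\prec\Big(\frac{R^{5/2}}K+n^{-1/2}+\theta+\frac1{n\theta}\Big).$$
Each term in the remainder is polynomially smaller than $\Delta$. Hence $\|\hat e\|\succ\Delta$. ∎

### Proof of Theorem 10

For $\kappa=0$, use $K^{-6}\lesssim\|\hat e\|^2\le4\mathcal B^2$. For $0<\kappa\le1/5$, use Lemma 7. For $1/5<\kappa<3/7$, use Lemma 8(i) and (ii). For $3/7\le\kappa<1$, use Lemma 8(i) and (iii). The error is bounded, so atypical events do not affect the exponent of its expectation. ∎

### Proof of Theorem 11

For the stated width, $\kappa>1/5$ and both terms in Lemma 8(i) have order $n^{-2m/(2m+3)}$. The constants in its proof depend only on $m$, $\mathcal B$, $b$, the $C^m$ norm of $s_0$, and the margins in Assumption 1. This gives the uniform upper bound.

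The minimax lower bound is standard. Take a smooth bump $\psi$ supported in $(0,1)$, an integer $k\asymp n^{1/(2m+3)}$, and the densities
$$p(x)\propto\exp\Big\{c\sum_{j=0}^{k-1}\pm k^{-m-1}\psi(kx-j)\Big\}$$
with $c$ small. Changing one sign gives squared Hellinger distance $O(1/n)$ and squared distance of order $k^{-2m-1}$ between the scores. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a risk of order at least $k^{-2m}$.

Finally, any sequence $K\le n^{1-\varepsilon}$ has a subsequence along which $\log K/\log n$ converges. Along it, Theorem 10 gives an error of at least $n^{-4/7-o(1)}$ for a fixed smooth non-constant score. For $m>2$ we have $2m/(2m+3)>4/7$. ∎

## Appendix B. Supporting results

**Strong approximation** (Komlós, Major and Tusnády, 1975). The empirical distribution function $H_n$ of $n$ independent uniform variables can be coupled with a Brownian bridge $Z^0$ so that, with absolute constants and for all $x>0$,
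$$\mathbb P\Big(\sup_u|n\{H_n(u)-u\}-\sqrt nZ^0(u)|>C\log n+x\Big)\le Ce^{-cx}.$$

**Gaussian concentration** (see Ledoux, 2001). Consider a separable Gaussian process, not necessarily centered, with variances at most $\sigma^2$ and an integrable supremum. The supremum differs from its mean by more than $x$ with probability at most $2e^{-x^2/(2\sigma^2)}$. Together with Lévy's modulus of continuity, this shows that
$$\sup_{0\le u<u'\le1}\frac{|Z(u')-Z(u)|}{\sqrt{(u'-u)\log\{e/(u'-u)\}}}$$
has Gaussian tails.

**Spline approximation** (Schumaker, 2007, Chapter 8). For $f\in C^3(\mathbb T)$, there is a periodic $C^1$ quadratic spline with $k$ equally spaced knots that approximates $f$ uniformly within $O(k^{-3})$ and whose derivative approximates $f'$ uniformly within $O(k^{-2})$.

## References

Belkin, M., Hsu, D., Ma, S. and Mandal, S. (2019). Reconciling modern machine-learning practice and the classical bias–variance trade-off. *Proceedings of the National Academy of Sciences* 116.

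Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probability Theory and Related Fields* 97.

Bonis, T., Pham Ngoc, T. M. and Tran, V. C. (2026). Optimal score function estimation via derivatives constraints. arXiv:2606.19084.

Fan, X., Feng, R., Leng, C. and Wu, W. (2026). Weighted score matching on bounded domains: nonparametric density estimation and interaction graph recovery. arXiv:2610.39335.

Hastie, T., Montanari, A., Rosset, S. and Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics* 50.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research* 6.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 32.

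Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Łochowski, R. and Miłoś, P. (2013). On truncated variation, upward truncated variation and downward truncated variation for diffusions. *Stochastic Processes and their Applications* 123.

Neveu, J. and Pitman, J. (1989). Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion. *Séminaire de Probabilités* XXIII.

Schumaker, L. (2007). *Spline Functions: Basic Theory*, third edition. Cambridge University Press.

Shen, G., Jiao, Y., Lin, Y. and Huang, J. (2023). Differentiable neural networks with RePU activation: with applications to score estimation and isotonic regression. arXiv:2305.00608.

Sriperumbudur, B., Fukumizu, K., Gretton, A., Hyvärinen, A. and Kumar, R. (2017). Density estimation in infinite dimensional exponential families. *Journal of Machine Learning Research* 18.

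Starr, R. (1969). Quasi-equilibria in markets with non-convex preferences. *Econometrica* 37.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yakovlev, K., Markovich, A. and Puchkin, N. (2025). Implicit score matching meets denoising score matching: improved rates of convergence and log-density Hessian estimation. arXiv:2512.24378.
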